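# Sure Coverage of the Most Urgent Zone Can Cost Half the Team: Limits of Continuous Factorized Policies in Multi-Agent Assignment

Claude

*Autonomous unpublished manuscript*

**Abstract.** State-augmented constrained reinforcement learning assigns $N$ agents to $M>N$ zones by letting each agent act on a vector of Lagrange multipliers. Agorio et al. guarantee approximate feasibility for total demand up to $N-1$, assuming a factorized policy that is Lipschitz in the multipliers and nearly optimal for the Lagrangian. We show that these requirements conflict when the zones are disjoint and the agents follow separable, finite, unichain dynamics. Suppose a continuous policy surely covers the zone with the largest multiplier whenever that multiplier exceeds the $(N+1)$-th largest by a fixed margin. Through a parity lemma of Sperner type, we find multipliers at which the agents pair up and cover at most $\lceil N/2\rceil$ zones. For such policies, the descent inequality behind the guarantee fails for every total demand above $\lceil N/2\rceil$. The bound is exact: an explicit Lipschitz policy attains it when every zone is reachable in one step. Without the coverage requirement, no single continuous policy satisfies the inequality for all specifications of a given total demand above $(3N+1)/4$, and the hypotheses of the existing guarantee cannot hold for $N\ge5$.

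## I. Introduction

Constrained reinforcement learning expresses conflicting requirements as inequalities on long-run rewards. For a single agent the problem has no duality gap [1], yet a policy that maximizes the Lagrangian at the optimal multipliers may be infeasible. State augmentation resolves this by making the multipliers an input of the policy and letting them cycle during execution [2].

Agorio et al. applied this idea to a team of $N$ agents that must cover $M>N$ zones for prescribed fractions of time $c$, first over a static network [3] and then over a stochastic graph [4]. In the second setting the agents never agree exactly on the multipliers, so the policy is assumed to be Lipschitz in them as well as nearly optimal. The resulting guarantee covers total demands $\|c\|_1\le N-1$. Similar assumptions appear in later work on additive rewards [5], to which our results do not apply.

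Independent randomization is known to have a cost. Product policies can have a duality gap [6], [7], and uncoordinated defenders lose coverage in security games [8]. Those results concern one policy for one problem. Here a factorized policy maximizes the Lagrangian exactly at every fixed multiplier, and the difficulty lies in joining these maximizers into a continuous family. The closest problem we know is memoryless worker–task assignment [9], which counts how many workers must move when a task changes, rather than how much coverage is lost.

In this work we determine the loss exactly for policies that retain a mild property of the ideal one: when some multiplier is clearly ahead, at least one agent commits to an urgent zone. For separable agents and disjoint zones, we show that every continuous policy of this kind has nearly equal multipliers at which the agents sit in pairs. The threshold $N-1$ for the descent inequality of [4] then drops to $\lceil N/2\rceil$, whatever the Lipschitz constant and even with perfect communication. An explicit policy attains this threshold in a model without travel times. We also prove weaker bounds that do not need the commitment property.

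The main tool is a pairing lemma derived from Sperner's lemma [10]. In the multilabeled versions of Meunier and Su [11], every agent satisfies its own boundary condition. Ours constrains a single unspecified agent at each point, and its conclusion locates the whole team. A factor of two of topological origin also occurs in wait-free renaming [12].

Section II states the model. Section III reviews training and execution and presents the explicit policy. Section IV contains the main results, and Section V works out a five-agent example. Section VI concludes, and the remaining proofs are in the Appendix.

## II. Problem Formulation

Consider $N\ge2$ agents with states $S_t^n\in\mathcal S$ and actions $A_t^n\in\mathcal A$, and $M>N$ zones $\mathcal S_m\subset\mathcal S$. As in [4], a zone is rewarded when it is occupied,

$$r_m(S_t)=\max_{n}\mathbb 1[S_t^n\in\mathcal S_m].\tag{1}$$

Given thresholds $c\in[0,1]^M$, the goal is to keep the long-run average of $r(S_t)$ at least $c$. We call $\|c\|_1$ the total demand, write $\|\cdot\|$ for the Euclidean norm, and set

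$$H=\lceil N/2\rceil .$$

**Assumption 1** (Separable dynamics). *The sets $\mathcal S$ and $\mathcal A$ are finite, the zones are disjoint, and $\mathbb P(S_{t+1}\mid S_t,A_t)=\prod_n\mathbb P^n(S^n_{t+1}\mid S^n_t,A^n_t)$.*

Our impossibility results hold in every such environment. The matching construction uses the simplest one.

**Example 1** (Direct access). *Let $\mathcal S=\mathcal A=\{1,\dots,M\}$, $\mathcal S_m=\{m\}$, and $S^n_{t+1}=A^n_t$. Each robot chooses a zone and arrives in one step.*

## III. Offline Training and Online Execution

### A. Offline Training

A factorized state-augmented policy lets each agent draw its action independently from $\pi^n(\cdot\mid S_t^n,\lambda)$, where $\lambda\in\mathbb R_+^M$.

**Assumption 2** (Continuous unichain policy). *Each $\pi^n(a\mid s,\lambda)$ is continuous in $\lambda$. For every fixed $\lambda$, the Markov chain of each agent has a single recurrent class.*

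Neural networks with soft-max outputs satisfy this assumption if every state can be reached from every other. Let $x^n_m(\lambda)$ be the stationary probability that agent $n$ is in zone $m$, and define

$$V_m=1-\prod_{n}(1-x^n_m),\qquad y_m=\sum_n x^n_m,\qquad g_m=\max_n x^n_m.\tag{2}$$

**Proposition 1.** *Under Assumptions 1–2, the functions $x^n_m$ are continuous and $\sum_m x^n_m\le1$. If the agents start independently from their stationary laws, the expected reward at every time is $V(\lambda)$. Moreover, $V_m\le y_m$, and if $g_m\le1/2$ then*

$$V_m\le \tfrac14+\tfrac12y_m\qquad\text{and}\qquad V_m\le1-4^{-y_m}.\tag{3}$$

*Among any $N+j$ zones, at least $j$ have $g_m\le 1/2$.*

*Proof.* See Appendix A. ∎

The analysis in [4] applies its bounds on the expected reward of a rollout regardless of the state in which the rollout starts. Averaging over the initial state shows that they must then hold for $V$, for any rollout length.

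Sort the multipliers as $\lambda_{(1)}\ge\dots\ge\lambda_{(M)}$. The ideal policy of [4] stations one agent in each of the top $N$ zones and collects $\Phi(\lambda)=\lambda_{(1)}+\dots+\lambda_{(N)}$. For the single policy that is deployed, the approximation hypothesis [4, Assumption 1] therefore requires

$$\Phi(\lambda)-\lambda^\top V(\lambda)\le\beta\|\lambda\|+\epsilon\qquad\text{for all }\lambda\in\mathbb R_+^M.\tag{4}$$

### B. Online Execution

Time is divided into rollouts of $T_0$ steps. With $\bar r_k$ the average reward in rollout $k$, step size $\eta>0$, and contraction parameter $\alpha\in(0,1)$, the multipliers follow

$$\lambda_{k+1}=\big[(1-\alpha)\lambda_k+\eta(c-\bar r_k)\big]_+ .\tag{5}$$

Agent $n$ acts on a local copy $\lambda_k^n$, which it updates by (5) using its own estimates of the rewards. Its estimate of $r_m(S_\tau)$ starts at $\mathbb 1[S^n_\tau\in\mathcal S_m]$. At each later step of the rollout, the agent takes the maximum of this estimate and those of its current neighbors. Links belong to a connected graph of diameter $d_G$ and are present independently with probability $p>0$. With all multipliers initialized at zero, this is Algorithm 2 of [4].

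Theorem 1 of [4] asserts almost sure feasibility within $\sqrt{\alpha M}$. Its hypotheses include Lipschitz continuity, the bound (4), $\|c\|_1\le N-1$, and

$$\delta:=1-\|c\|_\infty-M(\beta+\epsilon)>0.\tag{6}$$

Its proof rests on the descent inequality $\lambda^\top(V(\lambda)-c)\ge0$. We allow any additive constant, and say that a policy **certifies** $c$ if

$$\inf_{\lambda\in\mathbb R_+^M}\lambda^\top\big(V(\lambda)-c\big)>-\infty.\tag{7}$$

### C. An Explicit Policy

The following *window policy* for Example 1 adapts systematic sampling [13], replacing the shared random offset by small private ones. Fix a margin $\gamma>0$.

1. Let $w(\lambda)$ be the Euclidean projection of $\lambda/\gamma$ onto $\{w\in[0,1]^M:\|w\|_1=N\}$.
2. Partition $[0,N+1)$ into consecutive half-open intervals $I_1,\dots,I_M$, where $I_m$ has length $(1+1/N)w_m$.
3. Agent $n$ draws a uniform point from its window $[n,n+1/N)$ and moves to the zone whose interval contains that point.

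**Proposition 2.** *The window policy satisfies Assumption 2 and has the following properties.*

*(i) If $\lambda_m\ge\lambda_{(N+1)}+\gamma$, then $w_m=1$ and $x^n_m=1$ for some $n$.*

*(ii) If $c\in[0,1]^M$ and $\|c\|_1\le H$, then $\lambda^\top(V(\lambda)-c)\ge-\gamma N$ for all $\lambda\in\mathbb R^M_+$.*

*(iii) If the agents keep their random draws but use copies with $\|\lambda^n-\lambda\|_\infty\le e$, the joint action changes with probability at most $M^4e/\gamma$. In particular, the policy is Lipschitz.*

*Proof.* See Appendix B. ∎

## IV. Feasibility Analysis

### A. Main Result

The slack $1-\|c\|_\infty$ in (6) arises because the ideal policy covers the zone with the largest multiplier at all times. We ask the trained policy to retain a weak form of this behavior.

**Assumption 3** (Decisive policy). *There are $\gamma>0$ and $\rho\in(1/2,1]$ such that, whenever $\lambda_{(1)}\ge\lambda_{(N+1)}+\gamma$, some agent $n$ and some zone $m$ satisfy*

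$$\lambda_m>\lambda_{(N+1)}\qquad\text{and}\qquad x^n_m(\lambda)\ge\rho .$$

The margin $\gamma$ may be arbitrarily large, and nothing is required of the other $N-1$ agents. By (2), the assumption holds with $\rho=1$ if, under this margin, a zone with the largest multiplier is covered with probability one.

**Theorem 1.** *Let Assumptions 1–3 hold. For every $\ell\ge0$ there are multipliers $\lambda^\star\in[\ell,\ell+\gamma]^M$ and zones $z_1,\dots,z_N$ such that*

$$x^n_{z_n}(\lambda^\star)\ge\rho\qquad\text{for every agent }n,$$

*and at most one zone occurs an odd number of times among $z_1,\dots,z_N$. Consequently,*

$$\|V(\lambda^\star)\|_1\le H+(1-\rho)N.\tag{8}$$

*Assumption 3 is needed only on the cube $[\ell,\ell+\gamma]^M$.*

*Proof.* See Section IV-B. ∎

For large $\ell$ all zones are almost equally valuable at $\lambda^\star$, so two agents in one zone waste almost a full reward. This gives the exact threshold.

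**Corollary 1.** *Under Assumptions 1–3, let $B=H+(1-\rho)N$. The policy certifies no $c$ with $\|c\|_1>B$, and $\inf_{\lambda\neq0}\lambda^\top V(\lambda)/\Phi(\lambda)\le B/N$.*

*In Example 1, a vector $c\in[0,1]^M$ is certified by some policy satisfying Assumptions 2–3 with $\rho=1$ if and only if*

$$\|c\|_1\le\lceil N/2\rceil .$$

*The window policy certifies all these vectors and satisfies $\lambda^\top V(\lambda)\ge(H/N)\Phi(\lambda)-\gamma N$.*

*Proof.* At $\lambda=\lambda^\star$ we have $\lambda^\top V\le(\ell+\gamma)B$, $\lambda^\top c\ge\ell\|c\|_1$, and $\Phi(\lambda)\ge\ell N$. Letting $\ell\to\infty$ proves the first part. The rest follows from Proposition 2(i)–(ii). For the last inequality, take $c_m=H/N$ on the top $N$ zones and zero elsewhere. ∎

The additive constant in Proposition 2(ii) is harmless in execution. Up to demand $H$, the window policy achieves an error of the order stated in [4], with no approximation hypothesis.

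**Theorem 2.** *In Example 1, let $c\in[0,1]^M$ with $\|c\|_1\le H$. Run the algorithm of Section III-B with the window policy, $\gamma=\eta$, and $T_0\ge4M^6d_G/(p\alpha^2)$. Then*

$$\liminf_{T\to\infty}\frac1T\sum_{t=0}^{T-1}r(S_t)\ge c-2\sqrt{\alpha M}\,\mathbf 1\qquad\text{a.s.}$$

*Proof.* See Appendix C. ∎

We have not optimized the requirement on $T_0$.

### B. Proof of Theorem 1 and Supporting Results

Let $\Sigma=\{u\in\mathbb R_+^{N+1}:\|u\|_1=1,\ \min_m u_m=0\}$ be the boundary of the $N$-dimensional simplex. Take a triangulation of $\Sigma$ that subdivides each face, and call its simplices with $N$ vertices *cells*. Since $\Sigma$ is a sphere, every simplex with $N-1$ vertices belongs to exactly two cells.

We use Sperner's lemma in its parity form [10]. It states that if every vertex $v$ of a triangulated standard simplex is labeled by an index $m$ with $v_m>0$, then an odd number of simplices carry all the labels.

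**Lemma 1** (Pairing). *Label each vertex $v$ by an agent $n(v)\in\{1,\dots,N\}$ and a zone $m(v)\in\{1,\dots,N+1\}$ so that*

*(a) $v_{m(v)}>0$, and*

*(b) two vertices of a cell with the same agent label have the same zone label.*

*Then some cell has labels $(1,z_1),\dots,(N,z_N)$, where each of the zones $1,\dots,N$ occurs an even number of times in $z$.*

*Proof.* For a word $z\in\{1,\dots,N+1\}^N$, let $a(z)$ be the number of cells labeled $(1,z_1),\dots,(N,z_N)$. All congruences are modulo two.

First, fix an agent $n$ and the letters $z_j$ for $j\ne n$. Call a simplex with $N-1$ vertices a *door* if its labels are $(j,z_j)$, $j\ne n$. Consider a cell that contains a door. If its remaining vertex has agent label $n$, the cell has exactly one door. Otherwise, by (b), that vertex repeats one of the labels of the door, and the cell has exactly two doors. Every door belongs to two cells, so counting incidences gives

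$$\sum_{z_n=1}^{N+1}a(z)\equiv0.\tag{9}$$

Second, consider the cells whose zone labels are exactly $1,\dots,N$. By (a) they lie in the facet $u_{N+1}=0$, and by Sperner's lemma their number is odd. By (b) each of them has $N$ distinct agent labels. Hence

$$\sum_{s\text{ a permutation of }1,\dots,N}a(s)\equiv1.\tag{10}$$

Third, let $E$ be the set of words in which each of $1,\dots,N$ occurs an even number of times. Applying (9) at every position where $z$ has the letter $N+1$ gives $a(z)\equiv\sum_s a(s)$. This sum runs over the words $s\in\{1,\dots,N\}^N$ that agree with $z$ at all other positions. Therefore

$$\sum_{z\in E}a(z)\equiv\sum_{s\in\{1,\dots,N\}^N}b(s)\,a(s),\tag{11}$$

where $b(s)$ counts the words of $E$ obtained from $s$ by changing some letters to $N+1$.

To form such a word, we choose for each $m\le N$ an even-sized subset of $\{n:s_n=m\}$ to leave unchanged. A set of size $j$ has one even-sized subset if $j\le1$, and $2^{j-1}$ of them if $j\ge2$. Thus $b(s)$ is odd exactly when $s$ has no repeated letter, that is, when $s$ is a permutation. By (10), the sum (11) is odd, so $a(z)>0$ for some $z\in E$. ∎

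We now prove Theorem 1. Pad $u\in\Sigma$ with zeros to length $M$, and set

$$\lambda(u)=\ell\mathbf 1+\gamma\,u/\|u\|_\infty .$$

The largest entry of $\lambda(u)$ is $\ell+\gamma$, and its $(N+1)$-th largest is $\ell$. Assumption 3 therefore gives each vertex $v$ a label $(n,m)$ with $v_m>0$ and $x^n_m(\lambda(v))\ge\rho$. Hence (a) holds.

By uniform continuity, on a fine enough triangulation every function $x^n_m(\lambda(\cdot))$ varies by less than $2\rho-1$ on each cell. If vertices $v,v'$ of one cell had labels $(n,m)$ and $(n,m')$ with $m\ne m'$, then

$$x^n_m(\lambda(v))+x^n_{m'}(\lambda(v))>2\rho-(2\rho-1)=1,$$

contrary to Proposition 1. Hence (b) holds.

Apply Lemma 1 to triangulations whose mesh tends to zero. Along a subsequence, the resulting cells carry the same word $z$ and converge to a point $u^\star$. By continuity, $\lambda^\star=\lambda(u^\star)$ satisfies $x^n_{z_n}(\lambda^\star)\ge\rho$ for all $n$.

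Every zone in $Z=\{z_1,\dots,z_N\}$ other than $N+1$ occurs at least twice, so $|Z|\le H$. Finally,

$$\|V(\lambda^\star)\|_1\le|Z|+\sum_{m\notin Z}y_m(\lambda^\star)\le H+(1-\rho)N.\qquad∎$$

### C. Policies That Are Not Decisive

Assumption 3 cannot be dropped from Theorem 1. In Example 1, let every agent choose zone $m$ with probability $w_m/N$. Then $V\ge(1-1/e)w$, and optimality of the projection gives $\lambda^\top w\ge\Phi(\lambda)-\gamma N$. For $N\ge4$ and large multipliers, this uncoordinated policy has a better worst-case ratio than every decisive policy with $\rho=1$.

Theorem 1 nevertheless yields a trade-off for all continuous policies.

**Corollary 2.** *Let Assumptions 1–2 hold, and let $\gamma>0$ and $\xi\in(0,1)$. Suppose that a zone with the largest multiplier has $V_m\ge1-\xi$ whenever $\lambda_{(1)}\ge\lambda_{(N+1)}+\gamma$. Then, for every $\ell\ge0$,*

$$W:=\max_{\lambda\in[\ell,\ell+\gamma]^M}\big(N-\|V(\lambda)\|_1\big)\ \ge\ \min\Big\{\frac{N-2}4,\ \frac38\log_2\frac1\xi-1\Big\}.$$

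*Proof.* If Assumption 3 holds on the cube with $\rho=3/4$, then (8) gives the first bound. Otherwise, at some point of the cube, a zone has $V_m\ge1-\xi$ and $g_m<3/4$. Since $\|V\|_1\le1+N-y_m$, we have $y_m\le W+1$. The inequality $1-x\ge2^{-8x/3}$ on $[0,3/4]$ then gives $\xi\ge2^{-8(W+1)/3}$. ∎

**Remark 1.** The logarithmic order is tight in Example 1 when $M=N+1$. Send agent $n$ to zone $N+1$ with probability $\min\{1,(1-w_n)\ln(1/\xi)\}$, and to zone $n$ otherwise. Because $\sum_m(1-w_m)=1$, every zone with $w_m=1$ is missed with probability at most $\xi$, and $W\le\ln(1/\xi)$.

The last result assumes nothing about how urgent zones are covered.

**Theorem 3.** *Let Assumptions 1–2 hold.*

*(i) If $N\ge5$, then for every $\ell>0$ there is $\lambda$ with $\|\lambda\|_\infty=2\ell$ and*

$$\Phi(\lambda)-\lambda^\top V(\lambda)\ge\frac{\|\lambda\|}{2\sqrt{N+4}}.\tag{12}$$

*Hence (4) and (6) cannot both hold, for any $c$.*

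*(ii) Let $1\le j\le M-N$ be an integer, let $(3N+j)/4<K\le N$, and put*

$$\epsilon_0=\min\Big\{\frac{4^{-N/j}}2,\ \frac{K-(3N+j)/4}{N+j}\Big\}.$$

*For all $\alpha\in(0,1)$ and $\eta>0$, there is $c$ with $\|c\|_\infty<1$ and $\|c\|_1=K$ for which the mean update $\lambda\mapsto[(1-\alpha)\lambda+\eta(c-V(\lambda))]_+$ has a fixed point that violates a constraint by at least $\epsilon_0$. Moreover, some $c$ with $\|c\|_\infty<1$ and $\|c\|_1=K$ is not certified.*

*Proof.* See Appendix D. ∎

Since (12) holds at every scale, part (i) also applies if the right side of (4) is replaced by $(\beta+\epsilon)\|\lambda\|$, the form used in [4, Lemma 2]. Part (ii) with $j=1$ excludes the threshold $N-1$ for every $N\ge6$. The violation need not shrink with the team: for even $N\ge14$ and $M\ge3N/2$, taking $j=N/2$ and $K=N-1$ gives $\epsilon_0=1/32$, whatever $\alpha$ and $\eta$.

## V. Numerical Example

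Take $N=5$ and $M=6$, the sizes of the experiment in [4]. For the window policy, let

$$\lambda=\ell\mathbf 1+\gamma w,\qquad w=\big(\tfrac56,\,1,\,\tfrac23,\,1,\,\tfrac12,\,1\big).$$

The projection of $\lambda/\gamma$ is $w$, and the intervals have endpoints $0,\,1,\,2.2,\,3,\,4.2,\,4.8,\,6$. With probability one, agents 1 and 2 go to zone 2, agents 3 and 4 go to zone 4, and agent 5 goes to zone 6. By Theorem 1, every decisive policy with $\rho=1$ has a point where it covers no more zones than this.

The thresholds $c=0.65\cdot\mathbf 1$ have total demand $3.9<N-1$. At these multipliers they give $\lambda^\top(V-c)=-0.9\ell-0.25\gamma$, which is unbounded below. The thresholds tested in [4] have total demand $2.1<H=3$, so the success of that experiment is consistent with our bounds.

## VI. Conclusion

For separable agents and disjoint zones, continuity in the multipliers has a cost that no amount of training or communication removes. If a clearly most urgent zone is always covered, the dual descent inequality holds for total demand at most $\lceil N/2\rceil$, and this is attained under direct access.

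Two questions remain open. Without decisiveness, the largest demand up to which one continuous policy certifies every $c$ in Example 1 lies between $\lceil N/2\rceil$ and $(3N+1)/4$. Also, our impossibility results concern the descent inequality and fixed points of the mean update. They do not show that noisy trajectories remain near the unfavorable multipliers, so feasibility at higher demand might be provable by a different argument.

## Appendix

### A. Proof of Proposition 1

Each agent has a unique stationary law. If $\lambda_i\to\lambda$, every limit point of its stationary laws at $\lambda_i$ is stationary at $\lambda$, which proves continuity. For fixed $\lambda$ the agents evolve independently, so the product of these laws is stationary and the expected reward is $V$.

Disjointness of the zones gives $\sum_mx^n_m\le1$. Thus each agent exceeds $1/2$ in at most one zone, which proves the last claim. The union bound gives $V_m\le y_m$.

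The function $\prod_n(1-x_n)+\frac12\sum_nx_n$ is affine in each variable, so its minimum over $[0,1/2]^N$ is attained at a vertex. At a vertex with $i$ nonzero entries it equals $2^{-i}+i/4\ge3/4$. This is the first bound in (3). The second follows from $1-x\ge4^{-x}$ on $[0,1/2]$. ∎

### B. Proof of Proposition 2

The optimality conditions for the projection give $w_m=\min\{1,[(\lambda_m-\nu)/\gamma]_+\}$ for some $\nu\in\mathbb R$.

(i) Suppose $\lambda_m\ge\lambda_{(N+1)}+\gamma$ and $w_m<1$. Then $\lambda_{(N+1)}<\nu$, so only the top $N$ zones have positive weight. Zone $m$ is among them, so $\|w\|_1<N$, a contradiction.

If $w_m=1$, then $I_m=[b,b+1+1/N)$ with $0\le b<N$. This interval contains the whole window of agent $n=\max\{1,\lceil b\rceil\}$.

(ii) Points in nonconsecutive windows are more than $2-1/N\ge1+1/N$ apart. Hence no zone receives more than two agents, and the set $Z$ of occupied zones always has $|Z|\ge H$.

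A zone in $Z$ has $w_m>0$, so $\lambda_m>\nu$. A zone outside $Z$ has $w_m<1$, so $\lambda_m<\nu+\gamma$. With $\mu=\max_{m\notin Z}\lambda_m\ge0$, it follows that

$$
\begin{aligned}
\lambda^\top(\mathbf 1_Z-c)&\ge(\mu-\gamma)\sum_{m\in Z}(1-c_m)-\mu\sum_{m\notin Z}c_m\\
&\ge\mu\big(|Z|-\|c\|_1\big)-\gamma N\ \ge\ -\gamma N.
\end{aligned}
$$

Taking expectations proves the claim.

(iii) Projection is nonexpansive, so $\|w(\lambda^n)-w(\lambda)\|_1\le Me/\gamma$. Each endpoint therefore moves by at most $(1+1/N)Me/\gamma$. An agent changes its action only if its draw lies between the two positions of one of the $M$ endpoints. The draw has density $N$, so this has probability at most $(N+1)M^2e/\gamma\le M^3e/\gamma$. A union bound over the agents proves (iii).

The policy is thus continuous. It ignores the state, so each chain has a single recurrent class. ∎

### C. Proof of Theorem 2

We follow the drift approach of [4], working directly with time averages along a trajectory.

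We first bound $e_k=\max_n\|\lambda^n_k-\lambda_k\|_\infty$. For each ordered pair of agents, fix a shortest path. Traverse it backward in time from the end of rollout $k$, waiting at each edge until it is present. The traversal time is a sum of at most $d_G$ geometric variables of mean $1/p$, and every earlier observation of the sender reaches the receiver.

Truncate these times at $T_0$ and let $D_k$ be their sum over all pairs. The $D_k$ are i.i.d. with mean at most $M^2d_G/p$. All reward estimates are exact outside the last $D_k$ steps of the rollout. Thus $e_{k+1}\le(1-\alpha)e_k+\eta D_k/T_0$, and the strong law gives

$$\limsup_{K\to\infty}\frac1K\sum_{k<K}e_k\le\frac{\eta M^2d_G}{\alpha pT_0}\qquad\text{a.s.}\tag{13}$$

Next, put $q_k=\alpha\lambda_k/\eta$. Then $q_{k+1}=[(1-\alpha)q_k+\alpha(c-\bar r_k)]_+$, so $q_k\in[0,1]^M$ and

$$\|q_{k+1}\|^2\le(1-\alpha)\|q_k\|^2+2\alpha(1-\alpha)\,q_k^\top(c-\bar r_k)+\alpha^2M.\tag{14}$$

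Let $\mathcal F_k$ be the history at the start of rollout $k$. Every state of that rollout except the first is drawn using the copies $\lambda_k^n$. Proposition 2(ii)–(iii) with $\gamma=\eta$ therefore gives

$$\mathbb E\big[q_k^\top(c-\bar r_k)\mid\mathcal F_k\big]\le\alpha N+\frac{M^5e_k}{\eta}+\frac M{T_0}.$$

The variables $q_k^\top(c-\bar r_k)$ differ from their conditional means by bounded martingale differences, whose averages vanish almost surely. Summing (14) and using (13) yields

$$\limsup_{K\to\infty}\frac1K\sum_{k<K}\|q_k\|^2\le3\alpha M+\frac{4M^7d_G}{\alpha pT_0}\le4\alpha M\qquad\text{a.s.}$$

Finally, dropping the projection gives $c-\bar r_k\le q_k+(q_{k+1}-q_k)/\alpha$. Average over $k$ and apply the Cauchy–Schwarz inequality. An incomplete last rollout does not affect the limit. ∎

### D. Proof of Theorem 3

Both parts use Brouwer's fixed-point theorem in the manner of existence proofs for market equilibria [14], with $g$ guiding the adjustment.

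(i) Let $J$ consist of $N+1$ zones. For $u\in[0,1]^J$, put $\lambda_m=\ell(1+u_m)$ on $J$ and $\lambda_m=0$ elsewhere. For $\rho>1/2$, the continuous map

$$u_m\mapsto\min\{1,[u_m+\rho-g_m(\lambda)]_+\},\qquad m\in J,$$

has a fixed point. There, $u_m>0$ implies $g_m\le\rho$. Some zone of $J$ has $g_m\le1/2<\rho$, and hence $u_m=1$. Let $\rho\downarrow1/2$ and pass to a convergent subsequence. We obtain $u$ with $\|u\|_\infty=1$ such that $g_m\le1/2$ whenever $u_m>0$.

With all sums taken over $J$,

$$R:=\frac{\Phi(\lambda)-\lambda^\top V}{\ell}=N-\sum_mV_m+\sum_mu_m(1-V_m)-\min_mu_m.$$

Suppose first that $\min_mu_m=0$, and put $s=\|u\|_1\ge1$. Since $N\ge\sum_my_m$ and $y_m\ge V_m$, the bound (3) gives

$$R\ge\sum_mu_m(1+y_m-2V_m)\ge s/2.$$

Also $\|\lambda\|^2/\ell^2\le N+1+3s\le(N+4)s^2$, and (12) follows.

Otherwise (3) applies to every zone of $J$, so $\sum_mV_m\le(3N+1)/4$. Since $\sum_m(1-V_m)\ge1$, we get $R\ge(N-1)/4\ge1$. Now (12) follows from $\|\lambda\|\le2\ell\sqrt{N+1}$.

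Letting $\ell\to\infty$ in (4) gives $M\beta\ge(N+1)/(2\sqrt{N+4})\ge1$, which contradicts (6).

(ii) Let $J$ consist of $N+j$ zones, and put $\kappa=1-4^{-N/j}/2$. Let $C$ be the set of vectors supported on $J$ with entries in $[0,\kappa]$ and sum $K$. It is nonempty, because $(1+N/j)4^{-N/j}\le2$ implies $\kappa(N+j)\ge N$. The continuous map

$$(c,\lambda)\mapsto\Big(\operatorname{Proj}_C\big(c-g(\lambda)\big),\ \frac\eta\alpha\big[c-V(\lambda)\big]_+\Big)$$

sends $C\times[0,\eta/\alpha]^M$ into itself, so it has a fixed point $(c,\lambda)$. The second coordinate makes $\lambda$ a fixed point of the mean update. The first says that $c$ minimizes $g(\lambda)^\top c'$ over $c'\in C$.

At least $j$ zones of $J$ have $g_m\le1/2$. One of them, say $i$, has $y_i\le N/j$, so $V_i\le1-4^{-N/j}$ by (3). If $c_i=\kappa$, then $c_i-V_i\ge\epsilon_0$.

If instead $c_i<\kappa$, every zone with $c_m>0$ has $g_m\le g_i\le1/2$. Otherwise, moving demand from $m$ to $i$ would reduce $g^\top c$. By (3),

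$$\sum_{m:\,c_m>0}V_m\le\frac{N+j}4+\frac N2=\frac{3N+j}4.$$

These zones carry total demand $K$, and there are at most $N+j$ of them. One of them therefore has $c_m-V_m\ge\epsilon_0$.

For the last claim, the fixed point satisfies $\|\lambda\|\ge\epsilon_0\eta/\alpha$ and

$$\lambda^\top(V-c)=-\|\lambda\|\,\big\|[c-V]_+\big\|\le-\epsilon_0\|\lambda\|.$$

Let $\eta/\alpha\to\infty$ along a sequence for which $c\to\bar c\in C$. Then $\lambda^\top(V-\bar c)\le-(\epsilon_0-\|c-\bar c\|)\|\lambda\|\to-\infty$, so $\bar c$ is not certified. ∎
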